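# Private Search of Disagreement Regions: The Tree Property Characterizes Differentially Private Nets in Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An institution that distills a remote black box needs queries on which its surrogate and the black box disagree, and the provider sees those queries. This paper determines when such queries can be made differentially private with respect to the local records. We assume a finite record space, synthetic queries, answers of bounded precision, and a known family of possible disagreement regions of bounded VC dimension. We prove that numbers of queries and records independent of the size of the record space suffice if and only if the family lacks a fractional form of Shelah's tree property. Equivalently, we characterize the finite set systems of bounded VC dimension that have private nets. The condition is strictly weaker than bounded Littlestone dimension, which governs private learning and private synthetic data. It also yields a characterization of distillation with private queries. The results are information-theoretic: the upper bound has very large constants, and the lower bound grows as an iterated logarithm.

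## KEYWORDS

model distillation, differential privacy, epsilon-nets, tree property

## 1 INTRODUCTION

Hoang et al. [14] consider a hospital that distills a proprietary cloud model into a transparent local surrogate. Their method, AID, directs queries to the *disagreement region* of the two models. One aim is to reduce the risk of uploading patient records, but every query is still a patient record. This raises a basic question: when can the hospital locate the disagreement region while protecting every patient?

Existing results leave three gaps.

(1) **No Privacy against the Provider.** Query-efficient learning [12, 14, 24] limits the number of queries, but not what they reveal.

(2) **Synthetic Data Asks for Too Much.** Private synthetic data preserves the mass of every region. At a cost independent of the domain size, it exists exactly when the Littlestone dimension is bounded [2, 4, 11]. A search needs only one point in each heavy region, that is, a *net* [13].

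(3) **No Criterion for Private Nets.** Without privacy, a random sample is a net for any VC class. With privacy, intervals already meet the interior point obstruction [8]. To our knowledge, no general condition separates the possible cases from the impossible ones.

Our contributions, for finite systems of bounded VC dimension, are as follows.

(1) **Private Nets without Stability.** If the regions contain no deep tree with spread-out siblings and consistent branches, a private algorithm outputs boundedly many points that hit all heavy regions (Theorem 1). This is the main result.

(2) **A Converse.** Deep trees defeat every private search with answers of bounded precision, even an adaptive one (Theorem 2). Together these give a characterization (Theorem 3).

(3) **Consequences.** We characterize distillation with private queries (Corollary 1). We also show that dyadic intervals are the only obstruction to having private nets on every finite subdomain (Corollary 2).

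## 2 RELATED WORKS

**Private learning** is possible exactly for classes of finite Littlestone dimension [2, 6]; see [11, 21] for quantitative improvements. This is the model-theoretic condition of *stability* [17]. Shelah's larger class of *simple* theories is defined by the absence of the tree property [22]. We know of no earlier privacy task characterized by this dividing line. Algorithms for Littlestone classes rely on canonical hypotheses that independent samples rediscover. Their progress measure is the Littlestone dimension, which may be unbounded here.

**Private search** includes the interior point problem [8] and private language generation [20, 23], which asks for an unseen element of a language containing all the data. Our task allows several output points and must hit every sufficiently heavy set. In private hitting set optimization [9], the sets themselves are the private data.

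**Borrowed techniques.** We use replicable heavy hitters [15], the passage from replicability to privacy [5], the fractional Helly theorem [19], log-optimal distributions [3] and correlated sampling [16]. Our rank is a fractional analogue of Shelah's local rank [22]. The new ingredients are the induction on this rank and Lemmas 5 and 6.

## 3 METHOD

### 3.1 Definitions and Notations

Let $X$ be a finite record space and $\mathcal R$ a family of subsets, called *regions*. The hospital holds $n$ independent records from an unknown distribution $P$ on $X$. A set $Z\subseteq X$ *hits* $R$ if $Z\cap R\ne\emptyset$, and otherwise *misses* it.

**Definition 1 (Private Net).** A set $Z\subseteq X$ is an *$\alpha$-net* if it hits every region with $P(R)\ge\alpha$. Its points need not be records. An algorithm is *$(\varepsilon,\delta)$-private* [10] if replacing one record changes the probability of any output event from $p$ to at most $e^\varepsilon p+\delta$.

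**Definition 2 (Private Auditor).** An *instance* is a known set of pairs $(f,R)$. Here $f:X\to\Sigma$ is a black box with a finite answer alphabet and $R$ is a region. The regions that occur form $\mathcal R$. An *$\alpha$-auditor* queries $f$ adaptively at points of $X$. For every pair with $P(R)\ge\alpha$, its queries must hit $R$ with probability at least $1/2$. It is private if its query sequence is private for every fixed sequence of answers.

In the setting of [14], $\Sigma$ consists of soft labels of fixed precision, and
$$R=\{x:\mathrm{D_{KL}}(g(x)\,\|\,f(x))>\zeta\}$$
for a fixed public surrogate $g$.

**Definition 3 (Tree).** Let $0<\tau<1$. A nonempty finite list of regions is *$\tau$-spread* if no point of $X$ lies in more than a $\tau$ fraction of them. A *$\tau$-tree* of depth $D$ is a rooted tree with all leaves at depth $D$ and a region at each non-root node, such that:

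- the children of each internal node form a $\tau$-spread list;
- the regions on each root-to-leaf branch have a common point.

Let $D_\tau(\mathcal R)$ be the supremum of the depths of $\tau$-trees.

### 3.2 The Search Framework

Assume that $\mathcal R$ has VC dimension at most $v$ and $D_\tau(\mathcal R)\le d$. A *constant* depends only on $v,d,\tau$ and the numerical parameters in play. It never depends otherwise on $X$, $\mathcal R$ or $P$.

**3.2.1 Module I. Frequent Points.** An *$n$-sampler* $G$ is a randomized map from $X^n$ to $X$. A *region sampler* outputs a region instead. Write $GP$ for the law of the output on a sample from $P^n$.

A *call* $(G,\theta)$ draws a fresh uniform threshold $t\in[\theta/2,\theta]$ and returns $\{z:GP(z)\ge t\}$. A *scheme of size $C$* makes at most $C$ calls, each with $n\le C$ and $\theta\ge1/C$. It may choose them randomly and adaptively. Its output $Z$ is the union of the returned sets, so $|Z|\le2C^2$. Schemes refer to $P$ exactly, but they can be simulated privately (Section 7.5).

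**3.2.2 Module II. Rank-Guided Query Synthesis.** Uniform convergence for the dual set system gives a constant $M$ with the following property. If a distribution on regions covers each point with probability at most $\tau/2$, then some list of $M$ regions from its support is $\tau$-spread.

The *rank* $\rho(Y)$ of a nonempty $Y\subseteq X$ is the largest depth of an $M$-ary $\tau$-tree in which every branch has a common point in $Y$. It is monotone and lies in $\{0,\dots,d\}$. Put $\rho(\emptyset)=-1$. A region $R$ is *generic* for $Y$ if $\rho(Y\cap R)=\rho(Y)$.

An *$r$-witness* is a set $y\subseteq X$ with $|y|\le M^r$ and $\rho(y)\ge r$. Every set of rank at least $r$ contains one: take a point from each branch. For a distribution $\pi$ on regions and $A\subseteq X$, put
$$\pi[A]=\Pr_{R\sim\pi}(A\subseteq R),\qquad \kappa_r(\pi)=\max_{y\text{ an }r\text{-witness}}\pi[y],$$
where an empty maximum is zero. In particular, $\kappa_{d+1}=0$.

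## 4 THEORETICAL ANALYSIS

We ask (**Q1**) whether bounded tree depth permits private search, and (**Q2**) whether anything weaker does. Proofs are in Section 7.

### 4.1 Sufficiency Analysis

**Theorem 1.** For all $v,d\in\mathbb N$ and $\tau,\alpha,\beta\in(0,1)$ there is a constant $C$ with the following property. Let $(X,\mathcal R)$ be finite, with VC dimension at most $v$ and $D_\tau(\mathcal R)\le d$. For all $\varepsilon,\delta\in(0,1/2]$, some $(\varepsilon,\delta)$-private algorithm uses at most $C\varepsilon^{-1}\log(1/\delta)$ records and outputs at most $C$ points. For every $P$, these points form an $\alpha$-net with probability at least $1-\beta$.

The proof is an induction. Call $(P,\pi)$ *$h$-heavy* if $P(R)\ge h$ for every $R$ in the support of $\pi$.

**Statement $\mathsf S_r$.** For every $h\in(0,1]$ there are constants $c_0,\theta>0$ and $n$, and a distribution over $n$-samplers $G$, such that
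$$\mathbb E_G\,\mathbb E_{R\sim\pi}\sum_{z\in R}GP(z)^2\ \ge\ \theta \tag{1}$$
for every $h$-heavy $(P,\pi)$ with $\kappa_r(\pi)\le c_0$.

The left side is the probability that two independent samples produce the same point of $R$. Statement $\mathsf S_0$ is vacuous, while $\mathsf S_{d+1}$ covers every heavy pair.

**Discussion.** Given $\mathsf S_r$, we can privately hit heavy families that share no popular $r$-witness. To prove $\mathsf S_{r+1}$, we must hit those whose random intersections have rank exactly $r$. Lemma 5 arranges that one distribution on $r$-witnesses covers nearly all the relevant generic regions of such an intersection. Lemma 6 then selects a sequence of witnesses, each revealing as little about the sample as possible. A pigeonhole argument shows that the information revealed cannot keep falling. At a step where it stops falling, independent samples can agree on the witness.

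### 4.2 Necessity Analysis

**Theorem 2.** There is an absolute constant $c_1>0$ with the following property. Suppose a $(0.1,\delta)$-private $10^{-3}$-auditor uses $n\ge1$ records and $q\ge1$ queries. Put $K=14|\Sigma|^q$, or $K=14$ if its queries do not depend on the answers. If
$$\delta\le \frac{c_1}{(Kn)^2\log(Kn)}\quad\text{and}\quad \tau\le\frac1{1000Kq},$$
then $Kn\ge c_1\log^*D_\tau(\mathcal R)$.

### 4.3 The Characterization

A task is solvable *at bounded cost* on a collection of finite instances if, for every $\alpha$, there is $C$ with the following property. For every $\delta\in(0,1/2]$, each instance has a $(0.1,\delta)$-private solution with at most $C$ queries or output points and at most $C\log(1/\delta)$ records. For nets we require success probability $3/4$.

**Theorem 3.** For a collection of finite instances with bounded VC dimension and bounded $|\Sigma|$, the following are equivalent:

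(a) private nets exist at bounded cost;

(b) private auditors exist at bounded cost;

(c) for some $\tau\in(0,1)$, the depth $D_\tau$ is bounded on the collection.

A *distiller* for a known class $F\subseteq\Sigma^X$ queries an unknown $f\in F$. With probability at least $3/4$ it outputs $\hat f$ with $P(\hat f\ne f)<\alpha$. Only its queries must be private, since $\hat f$ stays in the hospital.

**Corollary 1.** Consider classes $F$ on finite domains, with bounded $|\Sigma|$, whose pairwise regions $\{x:f(x)\ne f'(x)\}$ have bounded VC dimension. Private distillers exist at bounded cost if and only if these regions satisfy (c). One batch of queries then suffices.

Sometimes queries must belong to a public set of plausible records. The next result covers all such restrictions, with no VC assumption. A *dyadic pattern of depth $D$* is a sequence of $2^D$ points in which every dyadic block is exactly the trace of some region.

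**Corollary 2.** The finite restrictions of an arbitrary set system have private nets at bounded cost if and only if its dyadic patterns have bounded depth.

**Discussion.** If $\tau<D^{-2}$, a $\tau$-tree of depth $D$ yields $D$ thresholds (Section 7.6). Hence bounded Littlestone dimension implies (c).

Littlestone dimension stays bounded under pairwise differences [1]. A private net for these differences gives a private learner: keep one hypothesis per labeling of the net and select among them privately. Theorem 1 therefore recovers the qualitative theorem of [6] on finite domains. Together with [2], this also shows that for hard labels the condition of Corollary 1 is bounded Littlestone dimension. For auditing the condition is weaker, as the first case below shows.

## 5 CASE STUDIES

**Case 1. Auditing is easier than distillation.** Suppose that, for each region, all regions meeting it can be hit by $k$ points. Then $D_\tau\le1$ for $\tau<1/k$, because the children of a depth-one node all meet its region. Theorem 1 applies to every such system of bounded VC dimension.

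The simplest example is the family of windows of one fixed length in $\{1,\dots,m\}$, where the two endpoints give $k=2$. As the length and $m$ grow, the Littlestone dimension is unbounded. Black boxes that flag one window can thus be privately audited against the zero surrogate, but not privately distilled, at bounded cost.

**Case 2. The permitted queries matter.** On a full grid in $\mathbb R^k$, the $2^k$ corners hit every nonempty halfspace. On points in convex position in the plane, halfplanes contain arbitrarily deep dyadic patterns. Restricting the permitted queries can therefore make auditing impossible at bounded cost.

## 6 CONCLUSION

For finite systems of bounded VC dimension and answers of bounded precision, the tree property decides whether a disagreement region can be found privately at bounded cost. Adaptivity does not move this boundary. Good quantitative bounds, efficient algorithms, and auditing without a VC bound remain open.

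## 7 APPENDIX

### 7.1 Tools

We use three published facts.

**(F1) VC theory [18].** A system of VC dimension at most $v$ has at most $\sum_{i\le v}\binom mi$ traces on $m$ points. Its dual and its $k$-fold intersections have VC dimension bounded in terms of $v$ and $k$. A sample whose size depends only on $v,\eta,\xi$ estimates all masses within $\eta$ with probability at least $1-\xi$.

**(F2) Private mode [7].** There is an $(\varepsilon,\delta)$-private algorithm taking $O(\varepsilon^{-1}\log(1/(\beta\delta)))$ items from an arbitrary domain with the following guarantee. If the items are i.i.d. and one value has probability at least $3/4$, it returns that value with probability at least $1-\beta$.

**(F3) Thresholds [2, Theorem 1].** For an absolute $c_1>0$ the following holds. Suppose a possibly improper learner of thresholds on $\{1,\dots,D\}$ uses $m$ examples and has error at most $1/16$ with probability at least $15/16$. If it is $(0.1,\delta)$-private with $\delta\le c_1/(m^2\log m)$, then $m\ge c_1\log^*D$.

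**Lemma 1** (after [15]). For a scheme of size $C$ and $\xi>0$, there is an estimator that receives the scheme's coins, including its thresholds, and a number of records depending only on $C,\xi$. For every $P$, it returns the scheme's output exactly with probability at least $1-\xi$.

*Proof.* For a call $(G,\theta)$, use fresh records to estimate all masses $GP(z)$ within $\Delta\le\theta/8$, by (F1) for singletons. At most $4/\theta$ points have mass at least $\theta/4$. The threshold is within $\Delta$ of one of their masses with probability at most $16\Delta/\theta^2$. Otherwise the estimated answer is exact. Take $\Delta$ and the estimation failure probability small, and sum over the calls. ∎

**Lemma 2.** Every nonempty $Y$ has a distribution $\mu_Y$ on $X$ with $\mu_Y(R)\ge\tau/2$ for all $R$ generic for $Y$.

*Proof.* Otherwise, minimax gives a distribution on generic regions that covers each point with probability below $\tau/2$. Take a $\tau$-spread list $R_1,\dots,R_M$ from its support. Below each $R_i$, attach a tree showing that $\rho(Y\cap R_i)=\rho(Y)$. The resulting tree has depth $\rho(Y)+1$ and a point of $Y$ on each branch, a contradiction. ∎

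Fix these distributions, and choose $\mu_\emptyset$ arbitrarily.

**Lemma 3** (fractional Helly [19]). There is a constant $N$ such that for every $p>0$ there is a constant $c^*>0$ with the following property. If $r\le d+1$ and $\kappa_r(\pi)\le c^*$, then $N$ independent regions from $\pi$ have an intersection of rank at least $r$ with probability at most $p$.

*Proof.* By (F1), the families $\{R:y\subseteq R\}$ with $|y|\le M^{d+1}$ form a system of constant VC dimension at most $V$. Put $N=V+1$. Choose $m$ with $\frac p2\binom mN>\sum_{i\le V}\binom mi$, and let $c^*=1/(2m)$.

Suppose the conclusion fails, and draw $m$ regions. Any given $N$ of them share an $r$-witness with probability above $p$. That witness lies in none of the others with conditional probability at least $1/2$. The expected number of traces then exceeds the bound in (F1). ∎

### 7.2 Hitting Families without Popular Witnesses

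Inequalities between distributions are pointwise.

**Lemma 4.** Assume $\mathsf S_r$. For every $h$ there is a constant $c(h)>0$ such that, for all $\eta,\xi\in(0,1]$, some scheme of constant size has the following property. For every $P$, with probability at least $1-\xi$,
$$\kappa_r(\psi)>c(h)$$
holds for every distribution $\psi$ on regions missed by $Z$ that satisfies $\mathbb E_{R\sim\psi}P'(R)\ge h$ for some distribution $P'\le P/\eta$.

The constant $c(h)$ does not depend on $\eta$ or $\xi$.

*Proof.* Take $c_0,\theta,n,G$ from $\mathsf S_r$ at level $h/2$. Put $c(h)=hc_0/2$ and $\theta'=\eta^{2n}\theta$. Call $R$ *easy* if $\mathbb E_G\sum_{z\in R}GP(z)^2\ge\theta'$.

Draw $G$ and then $z\sim GP$, and discard $z$ if $GP(z)<\theta'/2$. Each easy region receives a retained point with probability at least $\theta'/2$. By (F1), a constant number of draws put a retained point in every easy region with probability at least $1-\xi$. The scheme draws that many samplers and calls $(G,\theta'/2)$ for each. Its output contains every point that could be retained, so it hits all easy regions with probability at least $1-\xi$.

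On that event, suppose $\psi$ and $P'$ violate the conclusion. The regions with $P'(R)\ge h/2$ have $\psi$-mass at least $h/2$. Let $\pi$ be $\psi$ conditioned on them. Then $\kappa_r(\pi)\le c_0$, so (1) applies to $(P',\pi)$. Since $GP\ge\eta^nGP'$, some region in the support of $\pi$ is easy. That region is hit, a contradiction. ∎

By composing samplers, Lemma 4 also applies to $G_0P$ in place of $P$, for any sampler $G_0$ using a constant number of records.

### 7.3 Adaptively Chosen Families

Lemma 4 needs access to $P$. The next lemma handles regions that are heavy for a distribution $\mu$ to which the scheme has no access.

Assume $\mathsf S_r$. Put $h_1=\tau^2/(8(d+1))$ and fix $0<c\le c(h_1)$. Given $Z$ and a region sampler $\Phi$, call $(P,\mu)$ *$\xi_0$-defective* if some distribution $\psi\le\Phi P/\xi_0$ has $\kappa_r(\psi)\le c$ and is supported on regions that are missed by $Z$ and have $\mu(R)\ge\tau/2$.

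**Lemma 5.** For every $n$ and $\xi_0\in(0,1)$ there is a procedure with a constant number $T$ of rounds, as follows. In round $t$ it runs a scheme of constant size and adds the output to the points collected so far, obtaining $Z_t$. An arbitrary rule then chooses a region $n$-sampler $\Phi_t$ from the history. For every $(P,\mu)$, the expected fraction of rounds in which $(P,\mu)$ is $\xi_0$-defective for $(Z_t,\Phi_t)$ is at most $\xi_0$.

*Proof.* Put
$$T_0=\lceil4(d+1)/\tau\rceil,\qquad T=\lceil2T_0/\xi_0\rceil,\qquad \eta=2^{-T}(\xi_0\tau/4)^d.$$
Define a sampler $G_t$ as follows. Choose a uniformly random subset of the earlier rounds. For each chosen round $j$, independently draw a region from $\Phi_jP$. Let $Y$ be their intersection, with $Y=X$ if no round was chosen, and output a point from $\mu_Y$.

In round $t$, apply Lemma 4 to $G_tP$ with parameters $h_1,\eta$ and failure probability $\xi_0/(2T)$. It suffices to show that, if all these applications succeed, fewer than $T_0$ rounds are defective.

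Suppose $T_0$ rounds are defective, with distributions $\psi_t$. For each of them, $z\sim\mu$ satisfies $\psi_t[\{z\}]\ge\tau/4$ with probability at least $\tau/4$. So one point $z$ satisfies this for $d+1$ rounds $t_1<\dots<t_{d+1}$.

Draw $R_i$ independently from $\psi_{t_i}$ conditioned on containing $z$. Put $Y_0=X$ and $Y_i=Y_{i-1}\cap R_i$. These sets are nonempty, so their rank cannot fall $d+1$ times. Hence there is a fixed $i$ for which $R_i$ is generic for $Y_{i-1}$ with probability at least $1/(d+1)$.

Let $P'=\mathbb E\mu_{Y_{i-1}}$. By independence and Lemma 2, $\mathbb E P'(R_i)\ge\tau/(2(d+1))$. Removing the conditioning on $z$ gives $\mathbb E_{R\sim\psi_{t_i}}P'(R)\ge h_1$.

Each $R_j$ has law at most $4\Phi_{t_j}P/(\xi_0\tau)$, and $i-1\le d$. Thus $P'\le G_{t_i}P/\eta$. Lemma 4 now gives $\kappa_r(\psi_{t_i})>c$, a contradiction. ∎

### 7.4 The Agreement Lemma

In this lemma, $u$ represents a hidden state and $s$ an observed sample.

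**Lemma 6.** Let $c,p\in(0,1]$, $\gamma=c^2/16$ and $L=\lceil12/c\rceil$. There are $\xi,\theta_1\in(0,1]$, depending only on $c,p$, with the following property.

Let $(u,s)$ be a random pair with finitely many values. Attach a set $Y_u\subseteq X$ to each $u$, and a distribution $\sigma_s$ on regions to each $s$. Say that $u$ *holds* $A$ if $A\subseteq Y_u$ and $\rho(Y_u)\le r$. Suppose that for every $s$:

(i) $\kappa_r(\sigma_s)\ge c$;

(ii) $\Pr(u\text{ holds }A\mid s)\ge p$ whenever $\sigma_s[A]\ge\gamma^{L+1}$.

Then there is a randomized map $\Phi$, from values of $s$ to the union of the supports of the distributions $\sigma_s$, for which (A) implies (B).

(A) There are distributions $\lambda_u$ on $r$-witnesses such that $\Phi(s)$ is exceptional for $u$ with probability at most $\xi$. Here $R$ is *exceptional* for $u$ if it contains an $r$-witness held by $u$, and $\lambda_u\{y:y\subseteq R\}\le c$.

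(B) Some randomized map $G$ into $X$ satisfies
$$\mathbb E_u\sum_{z\in Y_u}\Pr(G(s)=z\mid u)^2\ge\theta_1 .$$

*Proof.* Throughout, "witness" means $r$-witness.

**Log-optimal selection.** For a random nonempty set $W$ of witnesses, let the distribution $\nu$ maximize $\mathbb E\log\nu(W)$, and put $\ell=\nu(W)>0$. First-order optimality gives $\mathbb E[\mathbf 1\{y\in W\}/\ell]\le1$ for all $y$, with equality on the support of $\nu$ (cf. [3]). This has two consequences.

- **(L1)** Every fixed distribution $\lambda$ satisfies $\mathbb E[\lambda(W)/\ell]\le1$.
- **(L2)** If $y$ is drawn from $\nu$ restricted to $W$ and normalized, then $y$ has marginal law $\nu$. Conditioning on $y$ multiplies the law of everything drawn earlier by $\mathbf 1\{y\in W\}/\ell$.

**Runs.** A *run* $\omega=(u,s,y_1,\dots,y_L)$ starts by drawing $(u,s)$. For $j=0,\dots,L$, let $\sigma_j$ be $\sigma_s$ conditioned on containing $y_1,\dots,y_j$, and put
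$$W_j=\{y:\sigma_j[y]\ge\gamma\}.$$
This set is nonempty: use (i) for $j=0$, and $y_j\in W_j$ otherwise. Let $\nu_j$ be log-optimal for the random set $W_j$, and put $\ell_j=\nu_j(W_j)$. If $j<L$, draw $y_{j+1}$ from $\nu_j$ restricted to $W_j$. Note that $\sigma_s[y_1\cup\dots\cup y_j]\ge\gamma^j$.

Draw a run $\omega^0=\omega$. For $k=1,\dots,L$, independently given $\omega$, draw a new run $\omega^k$ conditioned only on its $k$th witness being $y_k$. Superscripts indicate the run. Each run has the law of $\omega$. Given all samples and witnesses, the states $u^a$ are independent, and $u^a$ has the law of $u$ given $s=s^a$.

Define $\Phi(s)$ as follows. Choose $(a,b,j)$ uniformly in $\{0,\dots,L\}^3$, draw this whole experiment conditioned on $s^a=s$, and output $R\sim\sigma_j^b$. Then $(u,\Phi(s))$ has the law of $(u^a,R)$.

Assume (A). Write $\lambda^a=\lambda_{u^a}$ and $\bar\lambda=\mathbb E\lambda_u$. Set
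$$p_1=\tfrac p4(4L)^{-L},\qquad p_2=\frac p{16L^2},\qquad B=\frac{4L^2}{\gamma pp_1}.$$
Let $\mathcal E$ be the event that, for some $(a,b,j)$, the regions exceptional for $u^a$ have $\sigma_j^b$-mass above $c/8$. By Markov's inequality, $\Pr(\mathcal E)\le8(L+1)^3\xi/c$. Choose $\xi$ to make this at most $\frac14\min(pp_1,p_2)$.

Outside $\mathcal E$, suppose $u^a$ holds a witness $y$ with $m=\sigma_j^b[y]\ge c/4$. Then $\mathbb E_{y'\sim\lambda^a}\sigma_j^b[y']\ge c(m-c/8)\ge cm/2$. Therefore
$$\lambda^a\{y':\sigma_j^b[y']\ge cm/4\}\ge cm/4,\qquad\text{and so}\quad\lambda^a(W_j^b)\ge\gamma. \tag{2}$$

Finally, let $U$ be a real function of a run. Given $y_k$, the values $U(\omega)$ and $U(\omega^k)$ are i.i.d. Hence
$$\Pr\big(U(\omega^k)\le U(\omega)\mid\omega\big)\ge1/(4L) \tag{3}$$
except on a set of runs $\omega$ of probability at most $1/(4L)$.

**Step 1: some $k\in\{1,\dots,L\}$ has $\Pr(\ell_k<B\ell_{k-1})\ge1/(2L)$.**

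Suppose not. Let $\mathcal A$ be the event that:

- $\ell_k\ge B\ell_{k-1}$ for all $1\le k\le L$;
- $\ell_j^j\le\ell_j$ for all $1\le j\le L$;
- $u$ holds $y_1\cup\dots\cup y_L$.

The first condition has probability at least $1/2$. By (3), conditional independence and (ii), $\Pr(\mathcal A)\ge p_1$.

Work on $\mathcal A$, outside the part of $\mathcal E$ with $a=0$. Since $\sigma_j^j[y_j]=1$, (2) gives
$$\lambda^0\{y':\sigma_j^j[y']\ge c/4\}\ge c/4\qquad(1\le j\le L).$$
As $cL/4\ge3$, some witness $y^*$ belongs to three of these sets. So there are indices with $j+2\le k$ and
$$\sigma_j^j[y^*]\ge c/4,\qquad\sigma_k^k[y^*]\ge c/4 .$$
Nothing so far depends on $u^1,\dots,u^L$. Moreover, $\sigma_{s^k}[y^*]\ge\gamma^kc/4\ge\gamma^{L+1}$. By (ii), $u^k$ holds $y^*$ with conditional probability at least $p$.

If it does and $\mathcal E$ fails, (2) gives $\lambda^k(W_j^j)\ge\gamma$. On $\mathcal A$ we also have $\ell_{k-1}\ge B\ell_j\ge B\ell_j^j$. Thus
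$$\sum_{j+2\le k}\Pr\big(\lambda^k(W_j^j)\ge\gamma,\ \ell_{k-1}\ge B\ell_j^j\big)\ \ge\ pp_1-2\Pr(\mathcal E)\ \ge\ pp_1/2. \tag{4}$$

Now fix $j+2\le k$. Condition on $s,y_1,\dots,y_{k-1}$ and on $\omega^j$. The run $\omega^j$ was drawn from $y_j$ alone, so $y_k$ still follows $\nu_{k-1}$ restricted to $W_{k-1}$. By (L2), the density of $(u^k,s^k,y_1^k,\dots,y_{k-1}^k)$ relative to its unconditional law is
$$\frac{\nu_{k-1}(W_{k-1}\cap W_{k-1}^k)}{\ell_{k-1}\,\ell_{k-1}^k}\le\frac1{\ell_{k-1}} .$$
The conditional mean of $\lambda^k(W_j^j)$ is therefore at most $\bar\lambda(W_j^j)/\ell_{k-1}$. By Markov's inequality and (L1), each term of (4) is at most
$$\frac1{\gamma B}\,\mathbb E\frac{\bar\lambda(W_j^j)}{\ell_j^j}\le\frac1{\gamma B}.$$
The sum is at most $L^2/(\gamma B)=pp_1/4$, contradicting (4).

**Step 2: the hidden state explains the $k$th witness.**

Fix $k$ from Step 1. Apply (3) with $U=-\ell_{k-1}$, and then (ii). With probability at least $p_2$,
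$$\ell_k<B\ell_{k-1}\le B\ell_{k-1}^k\quad\text{and}\quad u^k\text{ holds }y_k. \tag{5}$$
If also $\mathcal E$ fails, then $\lambda^k(W_k)\ge\gamma$ by (2), because $\sigma_k[y_k]=1$.

Put $w(y,u)=\Pr(u\mid y_k=y)/\Pr(u)$ and $\eta=\gamma p_2/4$. Given $\omega$, the state $u^k$ has density $w(y_k,\cdot)$ relative to its unconditional law. So (L1) gives
$$\mathbb E\Big[\lambda^k(W_k)\,\mathbf 1\{w(y_k,u^k)\le\eta/\ell_k\}\Big]\le\eta\,\mathbb E\frac{\bar\lambda(W_k)}{\ell_k}\le\eta .$$
Hence (5) and $w(y_k,u^k)>\eta/\ell_k$ hold together with probability at least $p_2-\Pr(\mathcal E)-\eta/\gamma\ge p_2/2$.

Put $\eta'=\eta/B$. On this event, $y_k\subseteq Y_{u^k}$ and $w(y_k,u^k)\ge\eta'/\ell_{k-1}^k$. These conditions concern only $\omega^k$, which has the law of $\omega$. Therefore
$$\Pr\big(y_k\subseteq Y_u,\ w(y_k,u)\ge\eta'/\ell_{k-1}\big)\ge p_2/2. \tag{6}$$

**Step 3: independent samples agree.**

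Let $Q$ be the random distribution $\nu_{k-1}$ restricted to $W_{k-1}$ and normalized. By (L2) and Bayes' rule,
$$\bar Q_u(y):=\mathbb E[Q(y)\mid u]=\nu_{k-1}(y)\,w(y,u).$$
Put $m_u(y)=\mathbb E\big[Q(y)\mathbf 1\{Q(y)\le\bar Q_u(y)/\eta'\}\mid u\big]$. Then (6) says that
$$\mathbb E_u\sum_{y\subseteq Y_u}m_u(y)\ge p_2/2.$$

Let $Q'$ be an independent copy of $Q$ given $u$. Since $\min(x,x')\ge xx'/t$ for $x,x'\in[0,t]$,
$$\mathbb E[\min(Q(y),Q'(y))\mid u]\ge\eta'\,m_u(y)^2/\bar Q_u(y)$$
whenever $\bar Q_u(y)>0$. Cauchy–Schwarz gives
$$\mathbb E\sum_{y\subseteq Y_u}\min(Q(y),Q'(y))\ge\eta'p_2^2/4 .$$

Use correlated sampling [16]. From a shared sequence of independent uniform pairs $(y,t)$, with $t\in[0,1]$, a distribution $Q$ selects the first $y$ with $t<Q(y)$. Both $Q$ and $Q'$ select a given $y$ with probability at least $\frac12\min(Q(y),Q'(y))$.

Fix a shared sequence that achieves at least the average probability of agreeing on a subset of $Y_u$. Let $G(s)$ generate $y_1,\dots,y_{k-1}$, select a witness using $Q$, and output a fixed point of that witness. Two independent copies given $u$ output the same point of $Y_u$ with probability at least $\theta_1=\eta'p_2^2/8$. This is (B). ∎

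### 7.5 Proof of Theorem 1

Every $h$-heavy pair has $\kappa_0(\pi)\ge h$, because singletons are $0$-witnesses. So $\mathsf S_0$ holds with $c_0=h/2$. Assume $\mathsf S_r$, where $r\le d$, and fix $h$. We prove $\mathsf S_{r+1}$.

**Constants.** Choose them in the following order.

1. Let $c=\min\{1,c(h_1),c(h/2)\}$. This fixes $\gamma$ and $L$.
2. With $N$ from Lemma 3, let $p=\frac12(\gamma^{L+1}/2)^N$, and take $c^*$ from that lemma.
3. Take $\xi,\theta_1$ from Lemma 6, and put $\xi_0=\xi/8$.
4. Choose $n$ so that, with probability at least $1/2$, an $n$-sample is *accurate*, meaning that it estimates all region masses within $h/4$.

We will obtain $\mathsf S_{r+1}$ with $c_0=c^*$.

**Reduction to a prior.** There are finitely many deterministic samplers of a given input size. By minimax, it suffices to obtain (1) on average over each finitely supported prior on $h$-heavy pairs with $\kappa_{r+1}(\pi)\le c^*$, with constants independent of the prior. A randomized sampler suffices, because the sum in (1) is convex in the sampler.

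It is enough, in turn, to find a scheme of constant size $C$ that hits $R\sim\pi$ with constant average probability $\theta_0$. Indeed, apply Lemma 1 with error $\theta_0/4$, and output a uniform point of the estimated set. Except with probability $\theta_0/2$ over $P$ and the scheme's coins, the estimator is correct with conditional probability at least $1/2$. Each point of $Z$ is then output with probability at least $1/(4C^2)$. Fixing the best coins gives (1) on average with $\theta=\theta_0/(32C^4)$.

**The scheme.** Draw $(P,\pi)$ from the prior and $R_1,\dots,R_N$ independently from $\pi$. Let
$$u=(P,\pi,R_1,\dots,R_N),\qquad Y_u=R_1\cap\dots\cap R_N .$$
We aim to hit $R_1$.

First apply Lemma 4 to $P$ with level $h/2$, $\eta=1$ and failure probability $1/4$. Then run Lemma 5 with $n,\xi_0$, keeping the points already obtained. Call $u$ *live* in round $t$ if both of the following hold:

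- regions missed by $Z_t$ have $\pi$-mass at least $1/2$;
- every $\psi$ on missed regions with $\mathbb E_\psi P(R)\ge h/2$ has $\kappa_r(\psi)>c$.

To choose $\Phi_t$, condition $u$ on the history and on being live. If that is impossible, choose $\Phi_t$ arbitrarily. Draw $s\sim P^n$ conditioned on being accurate. Let $\sigma_s$ be the law of $R_1$ given $s$ and given that $Z_t$ misses $R_1$.

We check the hypotheses of Lemma 6. For (i), fix a live state of positive probability given $s$, with distribution $P$. Each region in the support of $\sigma_s$ has empirical mass at least $3h/4$, and hence $P$-mass at least $h/2$. The second condition of liveness gives $\kappa_r(\sigma_s)>c$.

For (ii), the history, liveness and $s$ depend on $u$ only through $(P,\pi)$. So the $R_i$ remain i.i.d. from $\pi$. If $\sigma_s[A]\ge\gamma^{L+1}$, Jensen's inequality gives
$$\Pr(A\subseteq Y_u\mid s)=\mathbb E\big[\pi[A]^N\mid s\big]\ge(\sigma_s[A]/2)^N\ge2p .$$
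Lemma 3 gives $\Pr(\rho(Y_u)>r\mid s)\le p$, and (ii) follows.

Let $\Phi_t$ be the map supplied by Lemma 6, extended arbitrarily to all of $X^n$. After the last round, make one further call $(G,\theta_1/8)$ for each round in which a map $G$ as in (B) exists, extended in the same way. The whole scheme has constant size.

**Good histories.** Call a round-$t$ history *good* if, given that history and liveness, $(P,\mu_{Y_u})$ is $\xi_0$-defective with probability at most $\xi/2$. We claim that (A) then holds.

Consider a nondefective live $u$. Let $\mathcal G_u$ consist of the missed regions containing an $r$-witness held by $u$. Such a region is generic for $Y_u$, since
$$r\le\rho(Y_u\cap R)\le\rho(Y_u)\le r .$$
By Lemma 2 and nondefectiveness, every distribution $\psi\le\Phi_tP/\xi_0$ on $\mathcal G_u$ has $\kappa_r(\psi)>c$.

These distributions form a compact convex set. Minimax gives $\lambda_u$ with $\mathbb E_{y\sim\lambda_u}\psi[y]>c$ for all of them; choose $\lambda_u$ arbitrarily if the set is empty. The missed exceptional regions have $\Phi_tP$-mass below $\xi_0$, since otherwise conditioning on them would violate this inequality.

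Conditioning $s$ on accuracy at most doubles probabilities. Choose $\lambda_u$ arbitrarily for defective states. The probability in (A) is then at most $\xi/2+2\xi_0\le\xi$, proving the claim.

Lemma 6 now supplies $G$. Removing the accuracy conditioning gives
$$\mathbb E_u\sum_{z\in Y_u}GP(z)^2\ge\theta_1/4 .$$
The sum is at most the largest mass $GP(z)$ with $z\in Y_u$. So, given a good history and liveness, the final call returns a point of $Y_u\subseteq R_1$ with probability at least $\theta_1/8$.

**Success probability.** By Lemma 5, some round $t$ has overall defect probability at most $\xi_0$. If the first condition of liveness fails in that round with probability at least $1/4$, then $R_1$ is hit with probability at least $1/8$.

Otherwise $u$ is live with probability at least $1/2$, because the second condition fails with probability at most $1/4$. The probability of being live with a history that is not good is at most $2\xi_0/\xi=1/4$. So $R_1$ is hit with probability at least $\theta_1/32$.

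In both cases we may take $\theta_0=\theta_1/32$. This proves $\mathsf S_{r+1}$.

**The private algorithm.** Apply Lemma 4 with $r=d+1$, $h=\alpha$, $\eta=1$ and failure probability $\beta/2$. Since $\kappa_{d+1}=0$, success means that no region of mass at least $\alpha$ is missed.

Apply Lemma 1 to this scheme with error $\beta/16$, and draw its coins once. Except with probability $\beta/4$ over those coins, the estimator returns the scheme's output with probability at least $3/4$.

Run the estimator on disjoint blocks of records, and apply (F2) to the results with failure probability $\beta/4$. Discard any output that exceeds the scheme's size bound. Each record affects only one item, so the algorithm is $(\varepsilon,\delta)$-private. The total failure probability is at most $\beta$. ∎

### 7.6 Proof of Theorem 2

First remove adaptivity. For each answer string in $\Sigma^q$, simulate the auditor 14 times, always on disjoint samples. Let $Z$ be the union of the queries. This is $(0.1,\delta)$-private, uses $Kn$ records, and has $|Z|\le Kq$.

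Fix $(f,R)$ with $P(R)\ge10^{-3}$. Let $p_a$ be the probability that the run on string $a$ is consistent with $f$ and hits $R$. Then $\sum_ap_a\ge1/2$. Hence $Z$ misses $R$ with probability at most
$$\prod_a(1-p_a)^{14}\le e^{-7}<10^{-3}.$$
For a nonadaptive auditor, 14 runs give the same bound.

Take a $\tau$-tree of depth $D$. At each non-root node, fix a point common to the regions on the path down to that node. Choose a branch by repeatedly selecting a uniform child. Call its regions $R_1,\dots,R_D$ and its points $x_1,\dots,x_D$. Thus $x_i\in R_j$ for $j\le i$, while $\Pr(x_i\in R_j)\le\tau$ for $j>i$. When $\tau<D^{-2}$, a union bound gives the $D$ thresholds mentioned in Section 4.3.

We now learn a threshold $\mathbf 1\{j\ge t\}$ on $\{1,\dots,D\}$. Replace each example $(j,0)$ by $x_j$, and each example $(j,1)$ by one fixed point of $X$. Compute $Z$, and predict $0$ at $j$ exactly when $Z$ hits $R_j$. This learner is $(0.1,\delta)$-private.

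The set $Z$ depends on the branch only through its first $t-1$ nodes. So for $j\ge t$, the error probability is at most $Kq\tau\le10^{-3}$.

For $j<t$, the mass of $R_j$ under the transformed distribution is at least the mass of $\{j,\dots,t-1\}$. The indices for which the latter is below $10^{-3}$ have total mass below $10^{-3}$. Every other such index is misclassified with probability below $10^{-3}$.

The expected error is thus at most $0.003<1/256$. Markov's inequality and (F3) give $Kn\ge c_1\log^*D$. ∎

### 7.7 Proofs of Theorem 3 and the Corollaries

*Theorem 3.* Theorem 1 gives (c)⇒(a), and querying a net gives (a)⇒(b). For (b)⇒(c), take $\alpha=10^{-3}$. Both $q$ and $K$ are bounded, and $n=O(\log(1/\delta))$. So one sufficiently small choice of $\delta$ and $\tau$ meets the hypotheses of Theorem 2 throughout the collection. That theorem bounds $D_\tau$. The implication (a)⇒(c) follows in the same way with $K=14$, and uses neither a VC bound nor an alphabet bound. ∎

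*Corollary 1.* Given (c), query a private $\alpha$-net for the pairwise regions, and output any member of $F$ consistent with the answers.

Conversely, take a distiller with error below $\alpha/2$, and suppose $P(f\ne f')\ge\alpha$. Run it against $f$ and $f'$ with the same records and coins. If its queries miss $\{f\ne f'\}$, the outputs coincide, so at least one run fails. This has probability at most $1/2$. The distiller is therefore an $\alpha$-auditor for the pairs $(f,\{f\ne f'\})$, and Theorem 3 applies. ∎

*Corollary 2.* Restrict the system to a dyadic pattern of depth $D$. The blocks at levels $k,2k,\dots$ form a $2^{-k}$-tree of depth $\lfloor D/k\rfloor$. Hence unbounded patterns violate (c), which rules out private nets at bounded cost.

Conversely, suppose there is no pattern of depth $D$. Then the VC dimension is below $2^D$. Let $\tau=2^{-2D-1}$, and suppose some finite restriction has a $\tau$-tree of depth $D+1$. Fix a common point for each branch.

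Start at one child of the root, and recursively choose two independent uniform children. This gives a binary tree with $2^D$ leaves and fewer than $2^{D+1}$ nodes. Each node's region contains the points of the leaves below it. It contains the point of any other leaf with probability at most $\tau$, because the node is independent of that leaf given its parent. By a union bound, some choice is a dyadic pattern of depth $D$, a contradiction. Thus $D_\tau\le D$ on every finite restriction, and Theorem 1 applies. ∎
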